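# SVRPG Needs Bounded Importance Weights: The Exact Sample Complexity of Stochastic Variance-Reduced Policy Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Gao and Gu (2019) showed that stochastic variance-reduced policy gradient (SVRPG) reaches an $\epsilon$-approximate stationary point with $O(\epsilon^{-5/3})$ trajectories, provided that its importance weights have variance at most a constant $W$. We determine how far this guarantee can be improved. Under the best choice of step size, epoch length and batch sizes, the worst-case sample complexity of SVRPG is

$$\Theta\left(\min\left\{\Big(\frac{W}{\log^2(1+W)}\Big)^{1/3}\epsilon^{-5/3},\ \frac{\epsilon^{-2}}{\log^2(1/\epsilon)}\right\}\right),$$

uniformly over $W\in[1,\infty]$. The assumption on the weights is therefore necessary: without it, SVRPG saves only a factor $\log^2(1/\epsilon)$ over REINFORCE. The lower bound holds for all iterates simultaneously, already in finite one-step problems. In contrast, ending each epoch when the iterate leaves a fixed ball around the snapshot gives $O(\epsilon^{-5/3})$ with no assumption on the weights.

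## 1 INTRODUCTION

Policy gradient methods improve a parameterized policy by following estimated gradients of its expected return $J(\theta)$. Since $J$ is not concave, they are usually compared by the number of trajectories needed to reach $\mathbb E\|\nabla J(\theta)\|^2\le\epsilon$. REINFORCE (Williams, 1992) and GPOMDP (Baxter and Bartlett, 2001) need $O(\epsilon^{-2})$.

Papini et al. (2018) adapted the SVRG method of Johnson and Zhang (2013) to this setting. Their algorithm, SVRPG, estimates the gradient accurately at an occasional snapshot and corrects the estimate with small, importance-weighted batches. Xu et al. (2019) proved that it needs only $O(\epsilon^{-5/3})$ trajectories. Both analyses assume that the variance of the weights is at most a constant $W$.

This assumption has been criticized as uncheckable (Zhang et al., 2021) and unrealistic (Paczolay et al., 2026), and several algorithms have been designed to avoid it. To our knowledge, however, nobody has shown that SVRPG actually needs it. A small step size or a well-chosen epoch length might keep the weights under control. We therefore ask:

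*Does SVRPG keep its advantage over vanilla policy gradient when the variance of its weights is large?*

We show that it does not, and we find its worst-case complexity up to constant factors for every $W\ge1$. If $W=\epsilon^{-\beta}$, the exponent of $1/\epsilon$ is $(5+\min\{\beta,1\})/3$. It runs from the $5/3$ of Xu et al. to the $2$ of vanilla policy gradient.

Two ideas give the result. (i) Weights of size $W$ cannot arise until the iterate is at distance of order $\log W$ from the snapshot. This sharpens the key lemma of Xu et al. by a factor $\log^2W$. (ii) A gentle slope can carry the iterate that far in every epoch. We build an instance in which rare trajectories with large weights then undo all the return gained on the slope.

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, logarithms are natural, and $\ell=\log(1/\epsilon)$. Asymptotic notation hides only the constants $H,\gamma,R,G,M$ defined below, never $W$ or the dimension. Throughout, $\epsilon$ is below a threshold that depends only on these five constants.

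## 2 ADDITIONAL RELATED WORK

The rate $\epsilon^{-5/3}$ first appeared in nonconvex stochastic optimization (Lei et al., 2017). In reinforcement learning, a recursive estimator improves it to $\epsilon^{-3/2}$ under the same assumption on the weights (Xu et al., 2020). The assumption can be avoided by Hessian estimates (Shen et al., 2019), truncated updates (Zhang et al., 2021) or defensive sampling (Paczolay et al., 2026; Cesani et al., 2026). Reusing all past trajectories gives $\widetilde O(1/\epsilon)$, with dependence on the dimension and again under the assumption (Montenegro et al., 2026). These results concern other algorithms.

Arjevani et al. (2023) prove $\Omega(\epsilon^{-3/2})$ for mean-square smooth stochastic oracles. Paczolay et al. (2026) transfer this bound to a black-box model of policy optimization that hides states and actions. Neither bound gives the exponent of SVRPG or its dependence on $W$.

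The closest technique is that of Drori and Shamir (2020). In their lower bound for SGD, noise pushes unused coordinates onto plateaus, which cancels the progress made along a linear coordinate. We borrow this device. The difficulty here is that the noise must come from the importance weights of an actual policy, and that it vanishes at each snapshot. Bounding the weights through the distance between parameters follows Zhang et al. (2021), and our ascent argument follows Li and Li (2018) and Xu et al. (2019).

## 3 PRELIMINARIES

**Markov decision process.** We consider horizon $H$, discount $\gamma\in(0,1)$ and rewards $\mathcal R(s,a)\in[0,R]$. A policy $\pi_\theta$, $\theta\in\mathbb R^d$, induces a distribution $p(\tau|\theta)$ on trajectories. The return of $\tau$ is $\mathcal R(\tau)=\sum_{t<H}\gamma^t\mathcal R(s_t,a_t)$, and $J(\theta)=\mathbb E\,\mathcal R(\tau)$ lies in $[0,\Delta]$, where $\Delta=R/(1-\gamma)$.

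**Policy gradients.** We write $g(\tau|\theta)$ for either the REINFORCE or the GPOMDP estimator with zero baseline:

$$\mathcal R(\tau)\sum_{t<H}\nabla\log\pi_\theta(a_t|s_t)\qquad\text{or}\qquad\sum_{t<H}\gamma^t\mathcal R(s_t,a_t)\sum_{t'\le t}\nabla\log\pi_\theta(a_{t'}|s_{t'}).$$

Both are unbiased for $\nabla J(\theta)$. The importance weight is $\omega(\tau|\theta_1,\theta_2)=p(\tau|\theta_1)/p(\tau|\theta_2)$. Its moments are taken under $p(\cdot|\theta_2)$, so $\mathbb E\omega=1$.

**Concentration.** We use three standard inequalities.

- *Hoeffding* (vector form; Pinelis, 1994). The mean of $N$ independent centered vectors of norm at most $b$ has norm at least $t$ with probability at most $2e^{-Nt^2/(2b^2)}$.
- *Freedman* (1975). Let a martingale start at zero, with increments bounded by $b$ and total conditional variance at most $v$. Its absolute value ever reaches $t$ with probability at most $2e^{-t^2/(2v+2bt)}$.
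- *Chernoff.* A binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.

## 4 ALGORITHM

**Algorithm 1.** The inputs are $\theta_0$, a step size $\eta>0$, positive integers $S,m,N,B$, and a radius $\varrho\in(0,\infty]$. Let $K=Sm$. For $k=0,\dots,K-1$:

1. Start a new epoch if $k=0$, if the current epoch has had $m$ updates, or if $\|\theta_k-\tilde\theta\|>\varrho$. To do so, set the snapshot $\tilde\theta=\theta_k$, and let $\mu$ be the mean of $g(\tau|\tilde\theta)$ over $N$ new trajectories from $p(\cdot|\tilde\theta)$.
2. Draw $B$ trajectories from $p(\cdot|\theta_k)$. Let $v_k$ be $\mu$ plus the mean of their *corrections*
$$Y(\tau)=g(\tau|\theta_k)-\omega(\tau|\tilde\theta,\theta_k)\,g(\tau|\tilde\theta).$$
3. Set $\theta_{k+1}=\theta_k+\eta v_k$.

Return $\theta_{\rm out}$, chosen uniformly from $\theta_0,\dots,\theta_{K-1}$.

With $\varrho=\infty$ this is **SVRPG** as analyzed by Xu et al. (2019). It uses $n=S(N+mB)$ trajectories. If also $m=1$, the corrections vanish and we obtain vanilla policy gradient with batch size $N$. We call the version with $\varrho<\infty$ **guarded SVRPG**.

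## 5 THEORY

We work under the assumptions of Xu et al. (2019).

**Assumption 5.1.** For all $\theta,s,a$, we have $\|\nabla\log\pi_\theta(a|s)\|\le G$ and $\|\nabla^2\log\pi_\theta(a|s)\|\le M$.

**Proposition 5.2** (Xu et al., 2019, Proposition 5.2). Under Assumption 5.1, $J$ is $L$-smooth, $\|g(\tau|\theta)\|\le C_g$, and $g(\tau|\cdot)$ is $L_g$-Lipschitz. Here $L=H(M+HG^2)\Delta$, $C_g=HG\Delta$ and $L_g=HM\Delta$.

In particular, their assumption that $g$ has bounded variance holds automatically.

**Assumption 5.3.** For all $\theta_1,\theta_2$, we have $\operatorname{Var}\omega(\tau|\theta_1,\theta_2)\le W$.

The value $W=\infty$ means that nothing is assumed. Fix $H,\gamma,R,G,M$. Let $\mathcal P(W)$ be the class of all problems (MDP, policy class and initial point), in any dimension, that satisfy both assumptions. Define

$$\Gamma(W)=\frac{W}{\log^2(1+W)},\qquad \mathcal C(\epsilon,W)=\min\left\{\Gamma(W)^{1/3}\epsilon^{-5/3},\ \epsilon^{-2}/\ell^2\right\},$$

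with $\Gamma(\infty)=\infty$. Note that $\Gamma\ge1$.

**Theorem 5.4 (lower bound).** There is a constant $c>0$, depending only on $H,\gamma,R,G,M$, with the following property. Let $W\in[1,\infty]$, and let $\eta,S,m,N,B$ be any inputs with $n\le c\,\mathcal C(\epsilon,W)$. Then $\mathcal P(W)$ contains a finite MDP with at most 24 actions on which SVRPG satisfies

$$\mathbb P\Big(\min_{0\le k\le K}\|\nabla J(\theta_k)\|^2\ge4\epsilon\Big)\ge0.9 .$$

**Theorem 5.5 (upper bound).** For every $W\in[1,\infty]$ there are inputs with $n=O(\mathcal C(\epsilon,W))$ for which SVRPG satisfies $\mathbb E\|\nabla J(\theta_{\rm out})\|^2\le\epsilon$ on all of $\mathcal P(W)$.

**Remark 5.6.** Together, the theorems show that the worst-case complexity of SVRPG is $\Theta(\mathcal C(\epsilon,W))$. Theorem 5.4 allows every step size and every rule for selecting an iterate. Its instances satisfy the pointwise bound $\omega\le1+W$, so bounds on higher moments would not help. Tracking $W$ through the theorem of Xu et al. gives $O(W^{1/3}\epsilon^{-5/3})$ for $W\le1/\epsilon$. Until the bound saturates, their analysis thus loses only a factor $\log^{2/3}(1+W)$.

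Xu et al. compare SVRPG with vanilla policy gradient through upper bounds. The next result turns that comparison into a separation within their own model.

**Corollary 5.7.** For every constant step size and batch size, vanilla policy gradient needs $\Omega(\epsilon^{-2})$ trajectories in the worst case over $\mathcal P(1)$.

The dependence on $W$ comes from fixing the epoch length in advance.

**Theorem 5.8.** Guarded SVRPG with $\varrho=(\log2)/(HG)$ and suitable inputs satisfies $\mathbb E\|\nabla J(\theta_{\rm out})\|^2\le\epsilon$ on all of $\mathcal P(\infty)$, using $O(\epsilon^{-5/3})$ trajectories in expectation.

The experiments of Papini et al. and of Xu et al. also end epochs adaptively, by a different rule. Theorems 5.4 and 5.8 show that adaptive termination can save a polynomial factor.

**Table 1.** Worst-case number of trajectories.

| Method | Weight variance | Complexity |
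|---|---|---|
| Vanilla (lower bound: this paper) | any $W\ge1$ | $\Theta(\epsilon^{-2})$ |
| SVRPG (Xu et al., 2019) | constant | $O(\epsilon^{-5/3})$ |
| SVRPG (this paper) | any $W\ge1$ | $\Theta(\mathcal C(\epsilon,W))$ |
| SVRPG (this paper) | unbounded | $\Theta(\epsilon^{-2}/\log^2(1/\epsilon))$ |
| Guarded SVRPG (this paper) | unbounded | $O(\epsilon^{-5/3})$ |

## 6 PROOF OF THE MAIN THEORY

### 6.1 PROOF OF MAIN THEORETICAL RESULTS

We state four lemmas and derive the theorems from them. The first two give the upper bounds.

**Lemma 6.1.** Under Assumption 5.1, let $\omega=\omega(\tau|\theta_1,\theta_2)$ and $u=HG\|\theta_1-\theta_2\|$. Then $\omega\le e^u$. Moreover, let $W'\in[1,\infty)$. If either $\operatorname{Var}\omega\le W'$ or $u\le\log(1+W')$, then $\operatorname{Var}\omega\le\Gamma(W')u^2$.

**Lemma 6.2.** Let Assumption 5.1 hold and let $W'\in[1,\infty)$. Suppose that either Assumption 5.3 holds with $W'$, or $HG\varrho\le\log(1+W')$. Set

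$$\eta=\frac1{2L},\quad N=\Big\lceil\frac{4C_g^2}{\epsilon}\Big\rceil,\quad S=\Big\lceil\frac{8\Delta}{\eta m\epsilon}\Big\rceil,\quad\Lambda=2L_g^2+2C_g^2H^2G^2\Gamma(W').$$

If

$$\eta^2m^2\Big(\frac{\Lambda}{B}+\frac{C_g^2}{N\varrho^2}\Big)\le\frac14,\tag{1}$$

then $\mathbb E\|\nabla J(\theta_{\rm out})\|^2\le\epsilon/2$, and the expected number of epochs is at most $S+2\eta^2mK\epsilon/\varrho^2$.

For the lower bound, set

$$T=\eta m,\qquad h=\eta/B,\qquad W_0=\min\{W,1/\epsilon\},\qquad c_0=10^{-5},\qquad A=10^7.$$

Call a problem *normalized* if it has $H=1$, rewards in $\{0,1\}$, finitely many states, at most 24 actions and weights at most $1+W$, and if it satisfies Assumption 5.1 with $G=M=C_0$ for an absolute constant $C_0$. Assumption 5.3 then holds because $\mathbb E\omega^2\le\sup\omega$. Say that SVRPG *stalls* if the conclusion of Theorem 5.4 holds.

**Lemma 6.3.** In each of the following cases, SVRPG stalls on some normalized problem with $W=1$:

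- (a) $ST\le c_0/\epsilon$;
- (b) $N\le\eta/\epsilon$;
- (c) $T\le c_0/\epsilon$ and $N\le c_0\min\{1,T\}/\epsilon$.

**Lemma 6.4.** Suppose that $n\le\epsilon^{-2}$, $m\ge A\ell^2$ and $h\ge A\epsilon\ell^2$. In each of the following cases, SVRPG stalls on some normalized problem:

- (d) $A\ell^2\le T\le\epsilon^{-3/4}$, $N\ge c_0/\epsilon$ and $hT^2\Gamma(W_0)\ge A$;
- (e) $T>\epsilon^{-3/4}$ and $\eta\le1/(A\epsilon\ell^2)$.

Case (d) is where large weights enter. Its last condition reads $B\le\eta^3m^2\Gamma(W_0)/A$, which is a converse to the mini-batch condition of Xu et al.

**Proof of Theorem 5.4.** We first find a normalized problem, taking $c=c_0^2/A$. For every $W$,

$$n\le c\,\epsilon^{-2}/\ell^2\qquad\text{and}\qquad n^3\le c^3\,\Gamma(W_0)\,\epsilon^{-5}.$$

When $W>1/\epsilon$, the second inequality follows from the first.

By Lemma 6.3 we may assume that (a), (b) and (c) all fail. Then $S>c_0/(\epsilon T)$ and $N>\eta/\epsilon$. Using $n\ge SN$, $n\ge SmB=ST/h$ and $n\ge N$ in turn gives

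$$m>\frac{c_0}{\epsilon^2n}\ge A\ell^2,\qquad h>\frac{c_0}{\epsilon n}\ge A\epsilon\ell^2,\qquad\eta<\epsilon n\le\frac1{A\epsilon\ell^2}.$$

If $T>\epsilon^{-3/4}$, case (e) applies. Otherwise $T\le c_0/\epsilon$, so the failure of (c) gives $N>c_0\min\{1,T\}/\epsilon$. Now $n\ge SN$ yields

$$\max\{1,T\}>\frac{c_0^2}{\epsilon^2n}\ge A\ell^2>1.$$

Hence $T>c_0^2/(\epsilon^2n)$ and $N>c_0/\epsilon$. Finally, $hT^2>c_0^5/(\epsilon^5n^3)\ge A/\Gamma(W_0)$, so case (d) applies.

It remains to match the prescribed constants. Replace $\pi_\theta$ by $\pi_{\sigma\theta}$, where $\sigma=\min\{G/C_0,\sqrt{M/C_0}\}$, and multiply the rewards by $R$. After the first action, move to an absorbing state with zero reward and a uniform policy. Both estimators then equal the one-step estimator. The sequence $\sigma\theta_k$ is SVRPG on the normalized problem with step size $R\sigma^2\eta$, and squared gradient norms are multiplied by $R^2\sigma^2$. Applying the normalized result with accuracy $\epsilon/(R\sigma)^2$ changes $\mathcal C$ only by a constant factor. ∎

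**Proof of Corollary 5.7.** Take $m=B=1$. If $SN\le c_0/\epsilon^2$, then (a) or (b) holds. Apply Lemma 6.3 and rescale as above. ∎

**Proof of Theorem 5.5.** Use $\eta,N,S$ from Lemma 6.2.

Suppose first that the first term of $\mathcal C$ is the smaller one, so that $\epsilon\Gamma(W)\le1$. Take $W'=W$, $\varrho=\infty$, $m=\lceil(\epsilon\Gamma(W))^{-1/3}\rceil$ and $B=\lceil4\eta^2m^2\Lambda\rceil$. Then (1) holds and $mB=O(1/\epsilon)$. Therefore $n=O(1/(m\epsilon^2))=O(\Gamma(W)^{1/3}\epsilon^{-5/3})$.

For the second term we compare SVRPG with a guarded run. Take

$$W'=\epsilon^{-1/8},\quad\varrho=\frac{\log(1+W')}{HG},\quad m=\Big\lfloor\frac{\varrho^2}{6\eta\Delta}\Big\rfloor=\Theta(\ell^2),\quad B=\lceil\epsilon^{-1/2}\rceil.$$

Condition (1) holds, so the guarded run has $\mathbb E\|\nabla J(\theta_{\rm out})\|^2\le\epsilon/2$.

In that run, $\|Y\|\le C_g(2+W')$ by Lemma 6.1. Apply Hoeffding's inequality to each snapshot batch and each mini-batch. Except with probability $4K\exp(-\Omega(\epsilon^{-1/4}/\ell^2))\le\epsilon/(2C_g^2)$, every error $e_k=v_k-\nabla J(\theta_k)$ satisfies $\|e_k\|^2\le\Delta/(\eta m)$.

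On this event, summing inequality (2) below over an epoch gives $\sum\|v_k\|^2\le6\Delta/\eta$. By Cauchy–Schwarz, the squared distance to the snapshot never exceeds $6\eta m\Delta\le\varrho^2$. The guard is never triggered, and the run coincides with SVRPG.

Since $\|\nabla J\|\le C_g$, the exceptional event adds at most $\epsilon/2$ to the expected squared gradient. The cost is $n=O(1/(m\epsilon^2))=O(\epsilon^{-2}/\ell^2)$. ∎

**Proof of Theorem 5.8.** Apply Lemma 6.2 with $W'=1$, $m=\lceil\epsilon^{-1/3}\rceil$ and $B=\lceil8\eta^2m^2\Lambda\rceil$. Condition (1) holds because $m^2/N=O(\epsilon^{1/3})$. Since $K=O(1/\epsilon)$, the expected number of epochs is $S+O(m)=O(\epsilon^{-2/3})$. Snapshots and mini-batches each cost $O(\epsilon^{-5/3})$ trajectories in expectation. ∎

### 6.2 PROOF OF TECHNICAL LEMMAS

**Proof of Lemma 6.1.** The function $\log p(\tau|\cdot)$ is $HG$-Lipschitz, so $e^{-u}\le\omega\le e^u$. Expanding $\mathbb E[(e^u-\omega)(\omega-e^{-u})]\ge0$, as in the Bhatia–Davis inequality, gives $\operatorname{Var}\omega\le e^u+e^{-u}-2$.

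Let $u_0=\log(1+W')$. The ratio $(e^u+e^{-u}-2)/u^2$ is increasing and is at most $W'/u_0^2=\Gamma(W')$ at $u_0$. This settles $u\le u_0$. If $u>u_0$, then $\operatorname{Var}\omega\le W'\le\Gamma(W')u^2$. ∎

**Proof of Lemma 6.2.** All quantities below are integrable, since Lemma 6.1 bounds the iterates by induction. Let $e_k=v_k-\nabla J(\theta_k)$. Smoothness, $\eta=1/(2L)$ and the identity $2\langle\nabla J(\theta_k),v_k\rangle=\|\nabla J(\theta_k)\|^2+\|v_k\|^2-\|e_k\|^2$ give

$$\|\nabla J(\theta_k)\|^2+\tfrac12\|v_k\|^2\le\tfrac2\eta\big(J(\theta_{k+1})-J(\theta_k)\big)+\|e_k\|^2.\tag{2}$$

Given the past, a correction has mean $\nabla J(\theta_k)-\nabla J(\tilde\theta)$. By Proposition 5.2 and Lemma 6.1, its second moment is at most $\Lambda\|\theta_k-\tilde\theta\|^2$. Thus

$$\mathbb E\|e_k\|^2\le\mathbb E\|\mu-\nabla J(\tilde\theta)\|^2+(\Lambda/B)\,\mathbb E\|\theta_k-\tilde\theta\|^2 .$$

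Let $U=\sum_{k<K}\|v_k\|^2$, and let $Z$ be the number of epochs. Within an epoch, the squared distance to the snapshot is at most $\eta^2m$ times that epoch's share of $U$. Consequently

$$\sum_k\|\theta_k-\tilde\theta\|^2\le\eta^2m^2U,\qquad Z\le S+\eta^2mU/\varrho^2.$$

Each snapshot batch is drawn after the decision to start its epoch, and it is used at most $m$ times. So $\sum_k\mathbb E\|\mu-\nabla J(\tilde\theta)\|^2\le mC_g^2\,\mathbb EZ/N$. With (1), we obtain $\sum_k\mathbb E\|e_k\|^2\le KC_g^2/N+\mathbb EU/4$. Summing (2) gives

$$\sum_{k<K}\mathbb E\|\nabla J(\theta_k)\|^2+\tfrac14\mathbb EU\le\frac{2\Delta}\eta+\frac{KC_g^2}N\le\frac{K\epsilon}2 .$$

Both claims follow. ∎

**Common features of the hard instances.** From now on, $C$ denotes absolute constants. Call a function *tame* if its gradient and Hessian have norm at most $C$ everywhere. Fix a smooth $\varphi:\mathbb R\to[0,1]$ with $\varphi=0$ on $(-\infty,0]$, $\varphi=1$ on $[1,\infty)$ and $0\le\varphi'\le2$.

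The state $j$ is uniform on $\{1,\dots,10n^2\}$. The parameter consists of a scalar $x$ and further coordinates $y$, each belonging to one state. One action $\circ$ has reward $0$ and probability $\frac12-F(\theta)$, where $|F|\le\frac1{16}$. All other actions have reward $1$. Therefore $J=\frac12+F$. For a trajectory $(j,z)$ with $z\ne\circ$,

$$g=\frac{\nabla\pi_\theta(z|j)}{\pi_\theta(z|j)},\qquad Y=\frac{\nabla\pi_{\theta_k}(z|j)-\nabla\pi_{\tilde\theta}(z|j)}{\pi_{\theta_k}(z|j)}.\tag{3}$$

Both quantities vanish for $z=\circ$.

The states do not depend on the policy, so we draw all $n$ of them in advance. They are distinct with probability at least $0.95$, and we condition on such a sequence.

In both constructions, the coordinates $y$ start at zero, and the derivative of $F$ in any one of them vanishes when that coordinate is zero. The policy at one state depends on the coordinates of other states only through $F$. By (3) and induction, *when a state is drawn, its coordinates are zero at both the current iterate and the snapshot.*

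Each construction has a slope $\alpha\ge2\sqrt\epsilon$. Call a point *regular* if $\partial_xF=\alpha$ there. It suffices to show that all iterates are regular with conditional probability at least $0.95$.

**Proof of Lemma 6.3.** Let $\alpha=2\sqrt\epsilon$, give state $j$ one coordinate $y_j$, and start at $\theta_0=0$. Write $\mathbf e_x,\mathbf e_j$ for the coordinate vectors. In each case we choose a smooth even function $b$ with $b(0)=0$, $|b''|\le C$ and $|b'b'''|\le C$. Define

$$u=\alpha x-\sum_jb(y_j),\qquad Q=\sum_jb'(y_j)^2,\qquad F=\psi(u)\big(1-\varphi(Q-1)\big).$$

Here $\psi$ is a fixed tame function with $|\psi|\le\frac1{16}$ and $\psi(u)=u$ for $|u|\le\frac1{32}$.

The function $F$ vanishes where $Q\ge2$. Elsewhere, $\|\nabla u\|^2=\alpha^2+Q$ and $\|\nabla Q\|^2\le CQ$ are bounded, and $u$ and $Q$ have bounded diagonal Hessians. So $F$ is tame. On $\Omega=\{|u|\le\frac1{32},\,Q\le1\}$ we have $F=u$ and $\nabla F=\nabla u$, so every point of $\Omega$ is regular.

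The two rewarded actions have probabilities

$$\pi_\theta(\pm|j)=\tfrac14+\tfrac12F\pm\tfrac1{32}\sin y_j\in\big[\tfrac6{32},\tfrac{10}{32}\big].$$

Hence the log-policy is tame and all weights are at most $2$. For these actions, (3) becomes

$$g=\frac{\nabla F\pm\mathbf e_j/16}{1/2+F},\qquad Y=\frac{\nabla F(\theta_k)-\nabla F(\tilde\theta)}{1/2+F(\theta_k)},$$

where $1/(1/2+F)<3$. At a snapshot with $u=Q=0$, it follows that

$$\mu=\frac1N\sum_{j\in I}\big(2\alpha\mathbf e_x\pm\tfrac18\mathbf e_j\big),\tag{4}$$

where $I$ is the set of states of the rewarded snapshot trajectories.

*Case (a).* Take $b=0$. While the iterates are in $\Omega$, all corrections vanish and the $x$-component of $\mu$ lies in $[0,3\alpha]$. So $0\le u\le3\alpha^2ST\le12c_0$, and the iterates never leave $\Omega$.

*Case (b).* Take $\delta=\eta/(8N)$ and $b(y)=16\alpha^2\delta\sum_{i\ge0}\varphi(|y|/\delta-i)$. The required derivative bounds hold because $\alpha^2/\delta\le32$.

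We claim that every iterate has $u=0$ and all $y_j\in\delta\mathbb Z$, hence also $Q=0$. At such points the corrections vanish. By (4), an update adds $16\alpha^2\delta|I|$ to $\alpha x$. It also moves each $y_j$ with $j\in I$ away from zero by $\delta$, which adds the same amount to $\sum_jb(y_j)$. The claim follows by induction.

*Case (c).* Take $\delta=T/(16N)$ and $b(y)=32\alpha^2\delta\,\varphi(|y|/\delta)$. Then $\alpha^2/\delta\le1$ and $|b'|\le256\epsilon$.

Suppose that an epoch starts with $u=Q=0$. While the iterates are in $\Omega$, the mean correction is $-\sum_jb'(y_j)\mathbf e_j$ times a number in $[0,3]$. Thus $x$ increases by $2\alpha\eta|I|/N$ per update, and the coordinates outside $I$ do not move. Each $y_j$ with $j\in I$ moves in the direction of its sign in (4) by at least

$$\eta\big(\tfrac1{8N}-768\epsilon\big)\ge\tfrac\eta{16N}.$$

During the epoch, the increases of $\alpha x$ and of $\sum_jb(y_j)$ both lie in $[0,2\alpha^2T]$. Hence $|u|\le8c_0$ and $Q\le N(256\epsilon)^2\le1$, so the iterates remain in $\Omega$.

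After $m$ updates, $|y_j|\ge\delta$ for all $j\in I$. Both increases then equal $2\alpha^2T|I|/N$. The next epoch again starts with $u=Q=0$. ∎

**Proof of Lemma 6.4.** The return will be a sawtooth in $x$: long ramps separated by cliffs. Sufficiently many heavily weighted trajectories move the next cliff from in front of the iterate to behind it.

*Step 1: parameters.* We choose $\alpha$, $\lambda$ and an integer $m_0$ so that, with $V=\max\{1,\alpha^2/h\}$,

$$\begin{gathered}2\sqrt\epsilon\le\alpha\le1,\qquad\tfrac12\le\lambda\le4\eta\alpha m_0,\qquad\alpha\lambda\le\tfrac1{384},\\ V\le\min\{(1+W)/2,\ e^\lambda\},\qquad m_0B/V\ge3000\ell.\end{gathered}\tag{5}$$

In case (d), let $\ell_0=\log(1+W_0)\in[\log2,2\ell]$, and take

$$\alpha=\max\{\sqrt\epsilon\,\ell,\ 8\ell_0/T\},\qquad\lambda=\alpha T/8\ge\ell_0,\qquad m_0=\lfloor m/2\rfloor.$$

Then (5) follows from three estimates:

- $\alpha\lambda\le\max\{\epsilon^{1/4}\ell^2/8,\ 32/A\}$;
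- $\alpha^2/h\le\max\{1/A,\ 64W_0/A\}\le W_0/2$;
- $m_0B/V=\min\{m_0B,\ \eta m_0/\alpha^2\}\ge\min\{m,T\}/3$.

In case (e), take

$$\alpha=2\sqrt\epsilon,\qquad m_0=\big\lceil\max\{3000\ell,\ 1/(\eta\alpha)\}\big\rceil,\qquad\lambda=4\eta\alpha m_0\ge4.$$

Then $V=1$ and $\alpha\lambda\le8\max\{12000/(A\ell),\ \alpha\}$, so (5) holds. We also record that

$$m/m_0\ge\min\{A\ell/6000,\ \epsilon^{-1/4}\}\ge1600\ell.\tag{6}$$

*Step 2: the instance.* Write $\xi=x/\lambda$, and start at $\xi=3$. Call $[24r,24r+24)$ *window* $r$. For $0\le r<n$, let $\mathcal I_r=\{24r+5,\dots,24r+13\}$, and let $\mathcal I$ be the union of these sets. State $j$ has coordinates $y_{ij}$ for $i\in\mathcal I$. Put

$$\kappa=\frac{hV}3,\qquad n_0=\frac{m_0B}{176V},\qquad P_r=\frac1{n_0}\sum_{i\in\mathcal I_r}\sum_j\varphi\Big(\frac{|y_{ij}|}\kappa\Big),\qquad\chi_r=\varphi(P_r).$$

For all other integers $r$, let $\chi_r=0$. For $\xi=24r+w$ with $0\le w\le24$, define

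$$F=\alpha\lambda\big[w-24\chi_r\varphi(w)-24(1-\chi_r)\varphi(w-23)\big].\tag{7}$$

The cliff is at the end of the window when $\chi_r=0$, and at its beginning when $\chi_r=1$. The pieces join smoothly because $\varphi$ is flat at $0$ and $1$. Also $|F|\le24\alpha\lambda\le\frac1{16}$.

We check that $F$ is tame. A nonnegative function with bounded second derivative satisfies $\varphi'^2\le C\varphi$. Hence $\|\nabla P_r\|^2\le CP_r/(n_0\kappa^2)$, and clearly $\|\nabla^2P_r\|\le C/(n_0\kappa^2)$. By (5),

$$n_0\kappa^2=\frac{\eta m_0hV}{1584}\ge\frac{\eta m_0\alpha^2}{1584}\ge\frac{\alpha\lambda}{6336}.$$

Since $\chi_r$ is constant where $P_r\ge1$, both $\|\nabla\chi_r\|^2$ and $\|\nabla^2\chi_r\|$ are at most $C/(\alpha\lambda)$. So $\partial_xF$, $\nabla_yF$, $\partial_x^2F$, $\partial_x\nabla_yF$ and $\nabla_y^2F$ have norms at most $C$ times $\alpha$, $\sqrt{\alpha\lambda}$, $\alpha/\lambda$, $\sqrt{\alpha/\lambda}$ and $1$, respectively. All of these are bounded.

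For $i\in\mathbb Z$, let $\beta_i(\xi)=\varphi(\xi-i+1)\varphi(i+2-\xi)$. This function equals $1$ on $[i,i+1]$ and vanishes outside $(i-1,i+2)$. For each residue $\nu$ modulo 11, let

$$\Phi_\nu=\sum_{i\equiv\nu}\beta_i,\qquad q_\nu=V^{\Phi_\nu-1}\in[1/V,1].$$

The 23 rewarded actions are $(\nu,\pm)$ and $\star$, with probabilities

$$\pi_\theta((\nu,\pm)|j)=\frac{q_\nu(\xi)}{176}\Big(1\pm\frac13\sum_{i\in\mathcal I,\ i\equiv\nu}\beta_i(\xi)\sin y_{ij}\Big),$$

$$\pi_\theta(\star|j)=\frac12+F-\frac1{88}\sum_\nu q_\nu(\xi)\in\Big[\frac5{16},\frac9{16}\Big].$$

Because $\log V\le\lambda$ and $\lambda\ge\frac12$, the functions $\log q_\nu$ and $q_\nu$ are tame in $x$. Each sum over $i\equiv\nu$ has at most one nonzero term. Hence the log-policy is tame. All weights are at most $2V\le1+W$, so the problem is normalized.

*Step 3: moving the cliffs.* Let $\xi_k$ and $\tilde\xi$ be the positions of $\theta_k$ and its snapshot. Call update $k$ *useful for window $r$* if some $i\in\mathcal I_r$, with residue $\nu$, satisfies one of the following conditions:

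- (U1) $\beta_i(\tilde\xi)=1$ and $\Phi_\nu(\xi_k)=0$;
- (U2) $V=1$, $\beta_i(\tilde\xi)=0$ and $\beta_i(\xi_k)=1$.

Take the smallest such $i$. In both cases $q_\nu(\xi_k)=1/V$. So each trajectory of the mini-batch has action $(\nu,+)$ or $(\nu,-)$ with probability $1/(88V)$. We call this a *success*. By (3), a success in state $j$ changes $y_{ij}$ from zero to

$$\pm\frac h3\Big(\beta_i(\xi_k)-\frac{q_\nu(\tilde\xi)}{q_\nu(\xi_k)}\beta_i(\tilde\xi)\Big)\in\{-\kappa,\kappa\}.$$

This coordinate never moves again. Indeed, state $j$ is not drawn again, and $\partial F/\partial y_{ij}=0$ whenever $y_{ij}\in\{0,\pm\kappa\}$. After $n_0$ successes we therefore have $\chi_r=1$ for the rest of the run.

Usefulness is determined before the mini-batch is drawn. The number of successes in the first $m_0$ useful updates is thus binomial with mean $2n_0$, if we append independent trials when the run supplies fewer. It is below $n_0$ with probability at most $e^{-n_0/4}\le\epsilon^4$. A union bound over $n\le\epsilon^{-2}$ windows shows that, except with probability $\epsilon^2$,

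$$\text{for every }0\le r<n,\quad\chi_r=1\text{ after }m_0\text{ updates useful for window }r.\tag{8}$$

*Step 4: the motion of $x$.* We show that the following holds outside an event of probability $o(1)$. Whenever $\theta_0,\dots,\theta_{k-1}$ are regular:

- (T1) $0\le\xi_k<24n$, and $\xi_k\ge\xi_{k'}-3$ for all $k'<k$;
- (T2) if $\xi_k>24r+23$ with $r\ge0$, then at least $m_0$ earlier updates were useful for window $r$.

Let $X$ be the $x$-component of a correction. In every state the rewarded actions have total probability $\frac12+F$. So $X$ has conditional mean $\partial_xF(\theta_k)-\partial_xF(\tilde\theta)$. Likewise, the $x$-component $\mu_x$ of $\mu$ has conditional mean $\partial_xF(\tilde\theta)$.

Since $|X|\le C(1+\omega)$ and $\mathbb E\omega^2\le2V$, we have $|X|\le CV$ and $\mathbb EX^2\le CV$. If $V=1$, then $\star$ is the only rewarded action whose probability has a nonzero $x$-derivative at a newly drawn state. In that case $X=0$ whenever the iterate and snapshot are regular.

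*Case (d).* By Hoeffding's inequality, $\mu_x$ is within $\alpha/16$ of its mean except with probability $2e^{-N\alpha^2/C}\le2e^{-\ell^2/C}$.

If $V>1$, then $hV=\alpha^2$. Within an epoch, the centered terms $h(X-\mathbb EX)$ are martingale increments bounded by $C\alpha^2$. Their total conditional variance is at most $CmBh^2V=CT\alpha^2$. By Freedman's inequality, their partial sums stay within $\lambda/2=\alpha T/16$ of zero, except with probability $2e^{-T/C}\le2e^{-\ell^2/C}$.

Take a union bound over the $S\le\epsilon^{-2}$ epochs. As long as the earlier iterates are regular, the position after $t$ updates of an epoch then satisfies

$$|\xi-\tilde\xi-8t/m|\le1,\qquad0\le t\le m.$$

In particular, consecutive snapshots advance by between 7 and 9, and (T1) follows.

For (T2), the snapshot of the epoch that produced $\theta_k$ lies beyond $24r+14$. So an earlier, completed epoch had its snapshot in $[24r+5,24r+14)$. Let $i\in\mathcal I_r$ be the integer part of that position, and let $\nu$ be its residue. The $m_0$ updates of that epoch with $m/2\le t<m$ start from positions in $[i+3,i+10]$, where $\Phi_\nu=0$. They satisfy (U1).

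*Case (e).* Here $V=1$. At a regular snapshot, $\mu_x=\alpha\zeta$, where $\zeta\in[0,\frac{16}5]$ is the fraction of snapshot actions equal to $\star$, divided by the probability of $\star$. While the iterates are regular, each update of the epoch advances $\xi$ by $\zeta/(4m_0)\in[0,1/m_0]$. This proves (T1).

If $N\le100\ell$, then either $\zeta=0$ or $\zeta\ge1/(100\ell)$. If $N>100\ell$, Chernoff's inequality gives $\zeta\ge\frac12$ except with probability $e^{-5N/128}\le\epsilon^3$. Take a union bound over epochs. By (6), each epoch then either leaves $\xi$ unchanged or advances it by at least 4.

Distinct snapshot positions are therefore at least 4 apart. For at least one $i\in\{24r+5,24r+7\}$, the interval $(i-1,i+1)$ contains no snapshot. Before $\xi$ passes $24r+23$, at least $m_0$ updates start in $[i,i+1)$. Their snapshots lie at or below $i-1$, so they satisfy (U2). This proves (T2).

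*Step 5: conclusion.* With conditional probability $1-o(1)\ge0.95$, both (8) and the conclusion of Step 4 hold. We prove by induction that all iterates are then regular. The initial point is regular by (7). Suppose that $\theta_0,\dots,\theta_{k-1}$ are regular, and write $\xi_k=24r+w$ with $0\le w<24$. By (T1), $0\le r<n$. By (7),

$$\partial_xF=\alpha\big[1-24\chi_r\varphi'(w)-24(1-\chi_r)\varphi'(w-23)\big].$$

- If $1\le w\le23$, both derivatives of $\varphi$ vanish.
- If $w<1$, then (T1) places all earlier iterates below $24r+4$. There $\beta_i=0$ for every $i\in\mathcal I_r$. By (3), the coordinates of window $r$ have never moved, so $\chi_r=0$.
- If $w>23$, then (T2) and (8) give $\chi_r=1$.

In each case $\partial_xF=\alpha$, so $\theta_k$ is regular. ∎

## 7 CONCLUSIONS

We determined the worst-case sample complexity of SVRPG up to constant factors, for every bound $W\ge1$ on the variance of its weights. For constant $W$, the exponent $5/3$ of Xu et al. (2019) is exact. As $W$ grows, the advantage over vanilla policy gradient shrinks to a factor $\log^2(1/\epsilon)$, and no choice of the five inputs prevents this. A distance test for ending epochs does prevent it.

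The lower bound is specific to SVRPG with constant inputs and zero baseline. It uses purpose-built policy classes of dimension $O(\epsilon^{-6})$. We do not know whether it extends to all time-varying schedules fixed in advance, or to log-linear policies in low dimension.
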